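# Conjugate symplecticity and the critical friction of Lie–Trotter splitting methods for Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** At fixed friction, a Lie–Trotter splitting for Langevin dynamics can sample the Gibbs measure to high order without a symplectic Hamiltonian integrator. We show that at small friction $\gamma$, symplecticity up to a change of variables becomes necessary. Consider a partitioned Runge–Kutta method, or a regular P-series method, of order $r$ that is conjugate symplectic up to order $k$ and no further. It is composed with the exact thermostat flow and restarted when it leaves a ball of radius $|\log h|$. For every smooth confining Hamiltonian that is uniformly convex in the momenta and has bounded derivatives of order two and higher, the bias is $O(h^r+h^k/\gamma)$ for $h^k|\log h|^M\le\gamma\le1$, with some $M$. For one such Hamiltonian, in general nonseparable and in a dimension depending on the method, the bias is at least $c\min(1,h^k/\gamma)$, with or without restarts. For Hamiltonians $\frac12|p|^2+V(q)$, with $k$ computed in that class, the same threshold holds if $k\le4$. It holds for larger $k$ unless the leading defect conserves both a modified energy and a modified volume. In particular, the energy-preserving averaged vector field method fails to converge for some potentials when $\gamma=h^4$.

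**Key words.** Langevin dynamics, splitting method, invariant measure, small friction, conjugate symplecticity, backward error analysis, P-series.

**AMS subject classifications.** 65C30, 65P10, 60H35, 37M25.

## 1 Introduction

For a Hamiltonian $H$ on $\mathbb R^{2d}$, with $x=(p,q)$, the Langevin equation
$$dq=\nabla_pH\,dt,\qquad dp=-\nabla_qH\,dt-\gamma\nabla_pH\,dt+\sqrt{2\gamma/\beta}\,dW\tag{1}$$
preserves the Gibbs measure $\mu$, with density $\rho_\infty\propto e^{-\beta H}$, for every friction $\gamma>0$. We call $H$ *mechanical* if $H=\frac12|p|^2+V(q)$. The Lie–Trotter splitting
$$X_{n+1}=\Phi_h\circ\Theta_{h,n}(X_n)\tag{2}$$
alternates an integrator $\Phi_h$ for Hamilton's equations $\dot x=f(x)=J^{-1}\nabla H(x)$ with the exact flow $\Theta_{h,n}$ of the thermostat
$$dq=0,\qquad dp=-\gamma\nabla_pH\,dt+\sqrt{2\gamma/\beta}\,dW.\tag{3}$$
For mechanical $H$, this flow is the explicit Ornstein–Uhlenbeck step.

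Which property of $\Phi_h$ controls the bias of (2)? Bou-Rabee and Owhadi [3] obtained bias $O(h^r)$ for symplectic methods of order $r$. Abdulle, Vilmart and Zygalakis [1] showed that symplecticity can be dropped: it suffices that the terms $f_j$ of the modified equation satisfy $\operatorname{div}(f_j\rho_\infty)=0$ for $1\le j<r$. Their last experiment shows a method that samples well at $\gamma=4$, although its energy drifts at $\gamma=0$.

These results keep the friction fixed, as do the ergodicity bounds of [8]. The expansions of Leimkuhler, Matthews and Stoltz [16] also cover $\gamma\to\infty$. Yet a weak thermostat is the natural choice when the dynamics should stay close to Hamiltonian. In that regime the known error constants involve a resolvent whose norm grows like $1/\gamma$ [14, 16]. Linear test problems [4] do not settle what happens, because every symmetric Runge–Kutta method samples them exactly [1, Cor. 3.6].

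We determine how small the friction may be. Let a P-series method of order $r$ be conjugate symplectic up to order $k$ but not $k+1$. Under the smoothness, convexity and confinement assumptions of Section 2.1, and with a restart rule for large excursions, we prove
$$\text{bias}\le C\Big(h^r+\frac{h^k}{\gamma}\Big)\ \text{ for every }H,\qquad \text{bias}\ge c\,\frac{h^k}{h^k+\gamma}\ \text{ for some }H .$$
The upper bound holds for $h^k|\log h|^M\le\gamma\le1$ and the lower bound for all $0<\gamma\le1$. The main point is the lower bound. It shows that a method converges for all these Hamiltonians at every polynomially small friction only if it is conjugate symplectic to all orders. Neither symmetry nor exact energy conservation is a substitute.

This statement ranges over all dimensions and allows nonseparable $H$. For mechanical Hamiltonians, the setting of [1], we prove the same threshold when $k\le4$. For $k\ge5$ we prove it under an explicit condition on the leading defect, and we show that the upper bound improves when the condition fails.

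The closest algebraic result is due to Chartier, Faou and Murua [6]: a B-series method that conserves modifications of all quadratic invariants is conjugate symplectic. The order of conjugate symplecticity is studied in [5, 13], and examples of energy drift are given in [9]. We prove an analogue of the theorem of [6] with a measure in place of quadratic invariants, using the graph description of the divergence from [7, 15]. A formal obstruction does not by itself produce a bias, however. We therefore realize each obstruction on a stable rotating solution of an actual system, where it makes a first integral drift.

Section 2 fixes the assumptions and the graph notation. Section 3 states and proves the results, and Section 4 applies them to particular methods.

## 2 Preliminaries

### 2.1 Hamiltonians and schemes

A smooth Hamiltonian is *admissible* if its derivatives of each order $\ge2$ are bounded and, for some $c,C>0$,
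$$\nabla_p^2H\ge cI,\qquad x\cdot\nabla H(x)\ge c|x|^2-C.$$
For mechanical $H$ these are the assumptions of [1]. They imply that $\mu$ has Gaussian tails and satisfies a Poincaré inequality $\operatorname{Var}_\mu\phi\le C\mu(|\nabla\phi|^2)$ [2, Cor. 1.6]. The semigroup $S_t$ of (3) is symmetric in $L^2(\mu)$. Its generator is $\gamma\mathcal L_S$, where $\mathcal L_S=-\nabla_pH\cdot\nabla_p+\beta^{-1}\Delta_p$.

Let $\mathcal C_P^\infty$ denote the smooth functions whose derivatives of all orders grow at most polynomially. A consistent method is *regular* if, for each admissible $H$ under consideration:

- the map $(h,x)\mapsto\Phi_h(x)$ is smooth for small $h\ge0$, and each of its derivatives grows at most polynomially in $x$, uniformly in $h$;
- $|\Phi_h(x)-x|\le Ch(1+|x|)$.

By the implicit function theorem, explicit and implicit partitioned Runge–Kutta methods are regular. So is the averaged vector field method.

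We do not assume that (2) is ergodic. In the spirit of the rejection of exploding trajectories [17], put $R=|\log h|$. The *restarted scheme* is (2) with $\Phi_h(x)$ replaced by $0$ when $|x|>R$. It takes values in the ball $B_{2R}$. It is Feller, because the thermostat step gives probability zero to the sphere $|x|=R$. Hence it has an invariant probability measure.

We write $\|\nu-\mu\|_{TV}=\sup_{|\phi|\le1}|\nu(\phi)-\mu(\phi)|$. The weaker distance $\|\nu-\mu\|_{BL}$ restricts the supremum to 1-Lipschitz $\phi$, and it metrizes weak convergence.

### 2.2 Conjugate symplecticity and modified densities

We use P-series and backward error analysis as in [12, Chaps. III, IX]. We consider two classes of Hamiltonians, the *general* class and the *mechanical* class, each in all dimensions.

A P-series method of order $r$ is *conjugate symplectic up to order $k\ge r$* on a class if there is a P-series $\chi_h=\mathrm{id}+O(h^r)$ such that, on that class, the modified vector field of $\chi_h\circ\Phi_h\circ\chi_h^{-1}$ is
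$$J^{-1}\nabla H_h+h^kF+O(h^{k+1}),\qquad H_h=H+\sum_{j=r}^{k-1}h^jH_j.\tag{4}$$
This always holds for $k=r$. The *defect* $F$ is a combination of elementary differentials of order $k+1$.

Let $Y$ be such a combination of order $k$. Composing $\chi_h$ with $\mathrm{id}\pm h^kY$ changes $F$ by $\pm[f,Y]$, where $[f,Y]=Y'f-f'Y$. The method is therefore conjugate symplectic up to order $k+1$ if
$$F=J^{-1}\nabla K+[f,Y]\quad\text{for some }K,Y.\tag{5}$$

**Remark 2.1.** For a B-series method on the general class, $\chi_h$ may be taken to be a B-series, which gives the notion studied in [13]. To see this, average P-series coefficients over the colourings of each tree. This operation fixes B-series and preserves the algebraic conditions for a Hamiltonian field. It also respects composition, as one sees by following $(p+q)/2$ for systems of the form $\dot p=\dot q=g((p+q)/2)$.

We say that $\Phi_h$ has a *modified Gibbs density of order $k$* if there are $g_r,\dots,g_{k-1}\in\mathcal C_P^\infty$ such that, for each $x$,
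$$\rho_h(\Phi_h(x))\det\Phi_h'(x)=\rho_h(x)\big(1+O(h^{k+1})\big),\qquad\rho_h=\rho_\infty\exp\Big(\sum_{j=r}^{k-1}h^jg_j\Big).\tag{6}$$
The conditions of [1] are the case $\rho_h=\rho_\infty$. Property (4) implies (6): take $e^{-\beta H_h\circ\chi_h}\det\chi_h'$ and truncate its logarithm after the term $h^{k-1}$.

### 2.3 Graph invariants

**General class.** Put $e_{ij}=\nabla_{p_i}\cdot\nabla_{q_j}$, where the index $i$ refers to a copy $x_i=(p_i,q_i)$ of phase space. For a directed multigraph $\Gamma$ on $\{1,\dots,n\}$, with loops allowed, let $e^\Gamma=\prod_{(i,j)\in\Gamma}e_{ij}$. For a differential operator $s$, let $[s](x)$ be the result of applying $s$ to $H(x_1)\cdots H(x_n)$ and then setting all $x_i=x$.

Up to sign, the elementary differentials of order $n$ are $(0,[\nabla_{p_i}e^\tau])$ and $([\nabla_{q_i}e^\tau],0)$, where $\tau$ is a tree with arbitrarily directed edges. An *invariant of weight $w$* is a combination of terms $[e^\Gamma]$, where $\Gamma$ has $w$ vertices, is connected, and has exactly one cycle when directions are ignored.

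A leaf attached to vertex $i$ acts as a combination of the operators $\omega_i=f(x)\cdot\nabla_{x_i}$ and $\omega_i'=\nabla_qH(x)\cdot\nabla_{p_i}$, which we call *legs*. Replacing all leaves by legs writes each invariant as
$$\sigma=\sum_{n\ge1}[s_n],\qquad s_n=\sum_\Gamma\pi_\Gamma(\omega,\omega')\,e^\Gamma.\tag{7}$$
Here $\Gamma$ runs over connected graphs on $\{1,\dots,n\}$ with one cycle. The polynomial $\pi_\Gamma$ lies in the ideal $(\omega_i,\omega_i')$ for each vertex $i$ of degree one in $\Gamma$.

**Mechanical class.** Here $e_{ij}=e_{ji}=\nabla_{q_i}\cdot\nabla_{q_j}$ and $\omega_i=p\cdot\nabla_{q_i}$. There is no $\omega'$, and the bracket acts on $V(q_1)\cdots V(q_n)$. An invariant is an expression (7) with arbitrary connected undirected graphs. The weight of a monomial is $2n$ plus its degree in $\omega$.

In both classes we take $s_n$ symmetric under relabelling of the vertices. The derivative along the flow, $\mathcal D=f\cdot\nabla$, raises the weight by one and preserves the number of cycles. It satisfies
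$$\mathcal D[s_n]=[(\omega_1+\dots+\omega_n)s_n]+[s'],\tag{8}$$
where $s'$ has $n+1$ vertices and comes from differentiating the coefficients of the legs. This is a version of the symbolic method of [10]. A *total derivative* is an expression $\mathcal Da$ with $a$ an invariant. The function $\operatorname{div}F$ is an invariant in both classes, and so is $F\cdot\nabla H$ in the mechanical class.

The following test functions isolate a given graph $\Gamma$. For each edge $\alpha$, introduce $p_\alpha,q_\alpha\in\mathbb C\simeq\mathbb R^2$, and set
$$U_i=\prod_{\alpha\text{ leaving }i}p_\alpha\prod_{\alpha\text{ entering }i}\bar q_\alpha .\tag{9}$$
In the mechanical class, direct the edges arbitrarily and replace $p_\alpha$ by $q_\alpha$. The operator $e_{ij}$ removes from $U_1\otimes\dots\otimes U_n$ the two factors belonging to one edge joining $i$ to $j$. Therefore
$$e^{\Gamma'}(U_1\otimes\dots\otimes U_n)(0)\ne0\iff\Gamma'=\Gamma.\tag{10}$$

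**Lemma 2.2.** *In the general class, a symmetric polynomial $s$ in the $e_{ij}$ with $[s]\equiv0$ is zero. In the mechanical class, (7) vanishes identically only if all $s_n$ are zero. In the latter class, $\mathcal D$ is therefore injective, and the first nonzero $s_n$ of a total derivative is divisible by $\sum_i\omega_i$.*

*Proof.* Polarize in $H$, or in $V$. The first claim follows from (10). For the second, choose $\Gamma$ with the most edges among those with $\pi_\Gamma\neq0$. Add a coordinate $\theta$ and let $p$ be the unit vector in that direction. Evaluating on the functions $e^{w_i\theta}U_i$ gives a nonzero multiple of $\pi_\Gamma(w)$, for arbitrary $w$. The last claim follows from (8). ∎

## 3 Accuracy of Lie–Trotter splitting methods at small friction

For a given method, Hamiltonian and $\beta$, we consider two properties.

**(U$_k$)** There are $M,C,h_0>0$ such that, for $h\le h_0$ and $h^k|\log h|^M\le\gamma\le1$, the restarted scheme has a unique invariant probability measure $\nu$, and
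$$\|\nu-\mu\|_{TV}\le C\,(h^r+h^k/\gamma).$$

**(L$_k$)** There are $c,C,h_0>0$ such that, for $h\le h_0$ and $0<\gamma\le1$,
$$\|\nu-\mu\|_{BL}\ge c\,h^k/(h^k+\gamma).$$
Here $\nu$ is any invariant probability measure of the scheme, with or without restarts. It may also be any time-averaged law $N^{-1}\sum_{n<N}\operatorname{law}(X_n)$ with $Nh\ge Ch^{-k}$.

**Theorem 3.1.** *Let $\Phi_h$ be a regular P-series method of order $r$ that is conjugate symplectic up to order $k$ on the general class, and let $\beta>0$. Then (U$_k$) holds for every admissible Hamiltonian. If the method is not conjugate symplectic up to order $k+1$, then (L$_k$) holds for some admissible Hamiltonian in some dimension.*

**Corollary 3.2.** *For a regular P-series method of order $r$, and for $k\ge r$ and $\beta>0$, the following are equivalent.*

(a) *The method is conjugate symplectic up to order $k$ on the general class.*

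(b) *It has a modified Gibbs density of order $k$ for every admissible Hamiltonian.*

(c) *For every admissible Hamiltonian, the invariant measures of the restarted scheme with $\gamma=h^{k-1}$ converge weakly to $\mu$ as $h\to0$.*

**Theorem 3.3.** *Let $\Phi_h$ be a regular P-series method of order $r$ that is conjugate symplectic up to order $k$ on the mechanical class, with defect $F$, and let $\beta>0$. Then (U$_k$) holds for every admissible mechanical Hamiltonian. Moreover:*

(i) *If $\operatorname{div}F$ and $F\cdot\nabla H$ are both total derivatives, then (U$_{k+1}$) holds for every admissible mechanical Hamiltonian.*

(ii) *Otherwise (L$_k$) holds for some admissible mechanical Hamiltonian in some dimension.*

(iii) *For $k\le4$, case (i) occurs only if the method is conjugate symplectic up to order $k+1$ on the mechanical class.*

The proofs are completed in Section 3.4.

### 3.1 A modified Gibbs density is sufficient

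**Proposition 3.4.** *Let $H$ be admissible, and let $\Phi_h$ be a regular method satisfying (6) with $1\le r\le k$. Then (U$_k$) holds. In the same range of $\gamma$, the scheme started at $x$, with or without restarts, satisfies for small $h$*
$$\|\operatorname{law}(X_n)-\mu\|_{TV}\le C_{x,K}\big(h^r+h^k/\gamma+\gamma^{-d/2}e^{-\lambda\gamma nh}\big),\qquad n\le h^{-K}.\tag{11}$$
*Here $K$ is arbitrary and $\lambda>0$ is independent of $h$ and $\gamma$.*

*Proof.* Put $\varepsilon=h^r+h^k/\gamma$. All constants are independent of $h,\gamma,n$. The letter $M_0$ denotes finitely many exponents that depend only on $H$, the method and the $g_j$. We take $M$ larger than all of them, so that $\varepsilon R^{M_0}\to0$ uniformly in $\gamma$. We write $\mathcal N$ for any quantity bounded by $Ce^{-cR^4}$. Such quantities absorb powers of $1/h$ and $1/\gamma$.

*Step 1: near invariance.* Let $\zeta$ be a smooth radial cutoff, equal to one on $B_1$ and supported in $B_2$, and let $\zeta_h(x)=\zeta(x/R^2)$. Define
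$$\check\Phi=\mathrm{id}+hf+\zeta_h(\Phi_h-\mathrm{id}-hf),\qquad w=c_h\exp\Big(\zeta_h\sum_j h^jg_j\Big),\qquad\tilde\mu=w\mu,$$
where $c_h$ normalizes $\tilde\mu$. Then $\check\Phi$ is a diffeomorphism, and uniformly in $x$,
$$\check\Phi'=I+hf'+O(h^2R^{M_0}),\qquad\check\Phi''=O(h).$$
We have $\frac12\le w\le2$, so $\tilde\mu$ satisfies a Poincaré inequality uniformly in $h$. Also $\|w-1\|_{L^2(\mu)}\le Ch^r$.

Let $T$ be either $S_h$ or the operator $\phi\mapsto\phi\circ\check\Phi$. We claim that there is a function $\eta$ such that
$$\tilde\mu(T\phi)-\tilde\mu(\phi)=\tilde\mu(\eta\phi)+\mathcal N\|\phi\|_\infty,\qquad\|\eta\|_{L^2(\tilde\mu)}\le C\gamma h\varepsilon,\qquad\|\eta\|_\infty=o(\gamma h).\tag{12}$$

For $S_h$, symmetry gives (12) with $w\eta=\gamma\int_0^hS_t\mathcal L_Sw\,dt$. The bounds follow because $\mathcal L_Sw$ is $O(h^r)$ in $L^2(\mu)$ and $O(h^rR^{M_0})$ in $L^\infty$.

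For $\check\Phi$, apply Taylor's formula in $h$ to the logarithm of (6). It shows that on $B_{R^2/4}$ the density of $\check\Phi_*\tilde\mu$ with respect to $\tilde\mu$ is $1+\eta$, with $|\eta|\le Ch^{k+1}(1+|x|)^{M_0}$. Outside this ball both measures have mass $\mathcal N$, and we set $\eta=0$. Since $h^{k+1}\le\gamma h\varepsilon$, the claim follows.

*Step 2: smoothing.* Let $\check X_n$ be the chain (2) with $\check\Phi$ in place of $\Phi_h$, and let $P$ be its transition operator. For a small fixed $t_0$, put $m=\lceil t_0/h\rceil$, $t_*=mh$ and $Q=P^m$. We show that for bounded $\phi$ and $|x-x'|\le\sqrt\gamma$,
$$|Q\phi(x')-Q\phi(x)|^2\le C\,\frac{|x-x'|^2}{\gamma}\,\big(Q\phi^2-(Q\phi)^2\big)(x).\tag{13}$$
This is a discrete counterpart of the Bismut-type estimates in [11].

Let $a_1(t)=t/t_*$ and $a_2(t)=\sin(\pi t/t_*)$. Their derivatives are orthogonal in $L^2(0,t_*)$, so
$$\sqrt{2\gamma/\beta}\,W(t)=W^\perp(t)+a_1(t)z_1+a_2(t)z_2,$$
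where $z=(z_1,z_2)\in\mathbb R^{2d}$ is a centred Gaussian vector independent of $W^\perp$, with covariance comparable to $\gamma I$. Solving (3) pathwise with $W^\perp$ fixed gives $\check X_m=G(x,z)$. By Gronwall's lemma, the first and second derivatives of $G$ are bounded uniformly in all variables, including $W^\perp$.

Vary $z$ in a direction $u=(u_1,u_2)$. Gronwall's lemma shows that the state at time $t$ varies by $(a_1(t)u_1+a_2(t)u_2,\,0)+O(t_0|u|)$. Inserting this into the update of $q$ gives
$$\begin{pmatrix}I&0\\0&t_*^{-1}I\end{pmatrix}\partial_zG=\begin{pmatrix}I&0\\A_1&A_2\end{pmatrix}+O(t_0)+o(1),\qquad A_i=\frac1m\sum_{n=1}^ma_i(nh)\,\nabla_p^2H,$$
with the Hessians evaluated along the path. The matrix $A_1$ is bounded, and $A_2\ge cI$ because $a_2\ge0$. For small $t_0$, the inverse of $\partial_zG$ is thus uniformly bounded. By Hadamard's theorem, $G(x,\cdot)$ is a diffeomorphism.

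The map $\Lambda=G(x',\cdot)^{-1}\circ G(x,\cdot)$ satisfies $|\Lambda(z)-z|+|\Lambda'(z)-I|\le C|x-x'|$. Let $\varphi$ be the density of $z$, and put $Z=|\det\Lambda'(z)|\,\varphi(\Lambda(z))/\varphi(z)$. A change of variables gives
$$Q\phi(x')=\mathbb E[\phi(G(x,z))Z],\qquad\mathbb EZ=1,\qquad|Z-1|\le C\frac{|x-x'|}{\sqrt\gamma}\,e^{C|z|/\sqrt\gamma}.$$
The Cauchy–Schwarz inequality now yields (13).

*Step 3: contraction.* Let $|\phi|\le1$ and $\psi=\phi-\tilde\mu(\phi)$. Variances are taken under $\tilde\mu$. By (13),
$$(Q\psi)^2+c\gamma|\nabla Q\psi|^2\le Q\psi^2$$
almost everywhere. Integrate, using the Poincaré inequality on the left and (12) a total of $2m$ times on the right. This gives
$$(1+c\gamma)\operatorname{Var}(Q\phi)\le(1+o(\gamma))\operatorname{Var}\phi+\mathcal N.$$
By Jensen's inequality and (12), each operator $T$ multiplies the variance by at most $1+o(\gamma h)$, up to $\mathcal N$. Hence
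$$\operatorname{Var}(P^n\phi)^{1/2}\le Ce^{-\lambda\gamma nh}\|\phi\|_{L^2(\mu)}+\mathcal N.$$
Applied to centred functions, (12) also gives
$$|\tilde\mu(P^{n+1}\phi)-\tilde\mu(P^n\phi)|\le C\gamma h\varepsilon\operatorname{Var}(P^n\phi)^{1/2}+\mathcal N.$$
Summing over $n$, we obtain $|\tilde\mu(P^n\phi)-\mu(\phi)|\le C\varepsilon\|\phi\|_{L^2(\mu)}+(n+1)\mathcal N$.

Next, (13) implies $|Q\psi(x)|^2\le C\,Q\psi^2(x')$ for every bounded $\psi$ and $|x'-x|\le\sqrt\gamma$. Average over this ball, whose $\tilde\mu$-mass is at least $c\gamma^de^{-C|x|^2}$. Taking $\psi=P^{n-m}\phi-\tilde\mu(P^{n-m}\phi)$, we find for $n\ge m$
$$|P^n\phi(x)-\mu(\phi)|\le C\big(\varepsilon+\gamma^{-d/2}e^{C|x|^2-\lambda\gamma nh}\big)\|\phi\|_{L^2(\mu)}+n\,e^{C|x|^2}\mathcal N.\tag{14}$$

*Step 4: removing the cutoff.* Let $\tau$ be the first step whose thermostat output lies outside $B_R$. The original, restarted and cut-off chains coincide before step $\tau$, and $|\check X_\tau|>R/2$.

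Apply (14) to the indicator of $\{|x|>R/2\}$, whose $L^2(\mu)$ norm is at most $Ce^{-cR^2}$. For the first $m$ steps, use instead $|\check X_n|\le C(1+|x|+\sup_{t\le t_*}|W(t)|)$. For fixed $x$ this gives $\mathbb P(\tau\le h^{-K})\le e^{-cR^2}$, and (11) follows from (14).

Finally, let $\bar P$ be the transition operator of the restarted scheme, and put $n_1=\lceil R^4/(\gamma h)\rceil$. For $|x|\le3R$ and $n_1\le n\le2n_1$, the right side of (14) is at most $C\varepsilon\|\phi\|_{L^2(\mu)}+\mathcal N$. For $|x|\le2R$, the Markov property gives
$$\bar P^{2n_1}\phi(x)-P^{2n_1}\phi(x)=\mathbb E\Big[1_{\tau\le2n_1}\big(\bar P^{2n_1-\tau}\phi(0)-P^{2n_1-\tau}\phi(\check X_\tau)\big)\Big].$$
The event $n_1<\tau\le2n_1$ has probability at most $e^{-cR^2}$, again by (14). So has the event that $W$ oscillates by more than one during one of the first $n_1$ steps. Outside these events, $\tau\le2n_1$ implies $\tau\le n_1$ and $|\check X_\tau|\le3R$. Both terms in the expectation are then $\mu(\phi)+O(\varepsilon)$, by (11) and (14).

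We conclude that $\|\bar P^{2n_1}(x,\cdot)-\mu\|_{TV}\le C\varepsilon$ on $B_{2R}$. This bounds the bias of every invariant measure. Since $C\varepsilon<1$, Dobrushin's contraction gives uniqueness. ∎

### 3.2 The drift of a first integral forces a bias

**Lemma 3.5.** *Suppose that functions $I_h$ and $\sigma_h$ are supported in a fixed compact set, are bounded in $C^3$ and $C^1$ respectively, and satisfy*
$$I_h\circ\Phi_h-I_h=h^{k+1}\sigma_h,\qquad|\mu(\sigma_h)|\ge c>0,\qquad I_h(0)=0.$$
*Then (L$_k$) holds.*

*Proof.* For small $h$, the restart rule does not change $I_h\circ\Phi_h$. Let $P$ now denote the transition operator of the scheme, with or without restarts, and put
$$\phi_h=\frac{PI_h-I_h}{h(h^k+\gamma)}=\frac{h^k}{h^k+\gamma}\,S_h\sigma_h+\frac{\gamma}{h^k+\gamma}\cdot\frac1h\int_0^hS_t\mathcal L_SI_h\,dt.$$
These functions are uniformly bounded and uniformly Lipschitz. Since $S_t$ preserves $\mu$, we have $\mu(\phi_h)=h^k\mu(\sigma_h)/(h^k+\gamma)$.

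An invariant measure satisfies $\nu(\phi_h)=0$. For a time-averaged law the sum telescopes, and $|\nu(\phi_h)|\le2\|I_h\|_\infty/(Nh(h^k+\gamma))$. In both cases the stated lower bound follows. ∎

Let $\mathcal A\ne0$ be a skew-symmetric matrix such that $e^{t\mathcal A}$ is periodic. The rotations $(p,q)\mapsto(e^{t\mathcal A}p,e^{t\mathcal A}q)$ are generated by the angular momentum $L=p\cdot\mathcal Aq$.

We call $x_0=(p_0,q_0)$ a *relative equilibrium* if $H$ is invariant under these rotations and $x_0$ is a critical point of $H-L$. We also require that $e^{t\mathcal A}q_0=q_0$ only when $e^{t\mathcal A}=I$. The Hamiltonian need only be defined near the orbit $O$ of $x_0$.

**Proposition 3.6.** *Let a regular P-series method satisfy (4) on one of the two classes. Suppose that $\operatorname{div}F$ or $F\cdot\nabla H$ is nonzero at a relative equilibrium of a Hamiltonian of that class. Then, for every $\beta>0$, (L$_k$) holds for an admissible Hamiltonian of the same class.*

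*Proof.* Put $D=\operatorname{div}F-\beta F\cdot\nabla H$. Replacing $H$ by $\lambda^2H(x/\lambda)$ and $x_0$ by $\lambda x_0$ keeps the value of $\operatorname{div}F$ and multiplies that of $F\cdot\nabla H$ by $\lambda^2$. We may therefore assume $D(x_0)\ne0$.

We next make $O$ the set of minima of $H-L$, as in the energy–momentum method [19]. Using an invariant cutoff, make $H$ compactly supported, or $V$ in the mechanical class. Let $O_q$ be the orbit of $q_0$. Choose a smooth invariant function $\psi(q)$ that equals $\operatorname{dist}(q,O_q)^2$ near $O_q$, is positive elsewhere, and equals $|q|^2$ for large $q$.

In the mechanical class put $\Psi=\psi(q)$. In the general class, $O$ is a graph over $O_q$. So there is a smooth, compactly supported, equivariant map $a(q)$ with $a(q_0)=p_0$, and we put
$$\Psi=|p|^2-2\zeta(p/b)\,p\cdot a(q)+|a(q)|^2+\psi(q).$$
For large $b$, this function satisfies $\nabla_p^2\Psi\ge I$ and $\Psi\ge c\operatorname{dist}(x,O)^2$, and it vanishes on $O$.

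Replace $H$ by $H+\kappa\Psi$. For large $\kappa$ the new Hamiltonian is admissible, and $E=H-L$ satisfies
$$E(x)-E(x_0)\ge c\operatorname{dist}(x,O)^2.$$
In the general class, this holds because the old $H-L$ has bounded Hessian and is critical along $O$. In the mechanical class, apply the same argument to $V-\frac12|\mathcal Aq|^2$, using $E=\frac12|p-\mathcal Aq|^2+V-\frac12|\mathcal Aq|^2$. The number $D(x_0)$ is a polynomial in $\kappa$ that is nonzero at $\kappa=0$. We can thus choose $\kappa$ large with $D(x_0)\ne0$.

P-series commute with the rotations, so $D$ and the $H_j$ are invariant. Consequently $D$ has constant sign on a bounded neighbourhood of $O$ that excludes the origin, and the flow of $H_h$ conserves $H_h-L$.

Choose a smooth $g\ge0$ with $g(E(x_0))=1$ that vanishes above a level slightly higher than $E(x_0)$. Truncate $\chi_h$ after the term $h^{k+1}$. Put
$$I_h=g\big((H_h-L)\circ\chi_h\big)$$
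on the neighbourhood and $I_h=0$ outside it. By (4), $I_h\circ\Phi_h-I_h=h^{k+1}\sigma_h$ with $\sigma_h=F\cdot\nabla(g\circ E)+O(h)$ in $C^1$. Integration by parts gives
$$\mu\big(F\cdot\nabla(g\circ E)\big)=-\mu\big(D\,g\circ E\big)\ne0,$$
so Lemma 3.5 applies. ∎

### 3.3 Relative equilibria detect every obstruction

**Proposition 3.7.** *In either class, an invariant $\sigma$ of fixed weight that is not a total derivative is nonzero at a relative equilibrium of some Hamiltonian of that class.*

*Proof.* *Step 1: reduction.* Let $s_n$ be the first nonzero term in (7). Suppose that $s_n=(\sum_i\omega_i)\,t$. Then $[t]$ is again an invariant. In the general class this uses that, for $n\ge2$, the ideal $(\omega_i,\omega_i')$ is prime and does not contain $\sum_j\omega_j$. By (8), subtracting $\mathcal D[t]$ from $\sigma$ increases the first index $n$.

The weight bounds $n$, so this process ends. Total derivatives vanish at relative equilibria, because invariants are constant along $O$. We may therefore assume that $s_n$ is not divisible by $\sum_i\omega_i$.

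Among the graphs whose coefficient $\pi_\Gamma$ is not divisible by $\sum_i\omega_i$, choose $\Gamma$ with the most edges. Let $y$ collect the variables in (9). Let $A$ be the skew matrix that multiplies the variables of edge $\alpha$ by $\mathrm i\nu_\alpha$. Then
$$U_i(e^{-\theta A}y)=e^{\mathrm iw_i\theta}U_i(y),\qquad w_i=\sum_{\alpha\text{ entering }i}\nu_\alpha-\sum_{\alpha\text{ leaving }i}\nu_\alpha.$$
Since $\Gamma$ is connected, the map $\nu\mapsto w$ is onto the hyperplane $\sum_iw_i=0$. The polynomial $\pi_\Gamma$ does not vanish identically there. We can thus choose nonzero integers $\nu_\alpha$, and in the general class also real numbers $\lambda_i$, such that
$$\pi_\Gamma(\mathrm iw)\ne0,\qquad\text{respectively}\qquad\pi_\Gamma(\mathrm iw,-\lambda)\ne0.$$

*Step 2: the mechanical class.* Add a position variable $u\in\mathbb C$. For a large integer $\varrho$, put $\theta=\varrho\arg u$ and $\mathcal A=\operatorname{diag}(\mathrm i/\varrho,A)$. For a real polynomial $U$ and small $\delta$, define near $|u|=\varrho$
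$$V=\frac{|u|^2-\varrho^2}{2\varrho^2}+\delta\,U(e^{-\theta A}y-y_0),\qquad y_0=-\delta A^{-2}\nabla U(0).$$
This potential is single-valued and invariant. At $q_0=(\varrho,y_0)$, the derivatives of $V-\frac12|\mathcal Aq|^2$ in $y$ and in $|u|$ vanish by construction. The remaining derivative vanishes by invariance. Hence $x_0=(\mathcal Aq_0,q_0)$ is a relative equilibrium.

As $\varrho\to\infty$, the function $\theta$ converges near $u=\varrho$, with all derivatives, to the Cartesian coordinate $\operatorname{Im}u$. The first term of $V$ tends to zero in the same sense. The momentum $p_0$ is the unit vector in the $\theta$ direction, up to $O(\delta)$. Therefore
$$\lim_{\varrho\to\infty}\sigma(x_0)=\delta^n\mathcal Q(U)+O(\delta^{n+1}),\tag{15}$$
where $\mathcal Q(U)$ is $[s_n]$ evaluated at the origin for the potential $U(e^{-\theta A}y)$, with $\omega_i=\partial_{\theta_i}$.

Consider the complexified polarization of $\mathcal Q$ at $(U_1,\dots,U_n)$. There $\omega_i$ acts as $\mathrm iw_i$, and $e_{ij}$ acts as its $y$-part minus $w_iw_j$. By (10), only graphs containing $\Gamma$ contribute. Those strictly containing $\Gamma$ have coefficients divisible by $\sum_i\omega_i$, and these vanish at $\mathrm iw$. The value is thus a nonzero multiple of $\pi_\Gamma(\mathrm iw)$.

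It follows that $\mathcal Q(U)\ne0$ for some real $U$. Taking $\delta$ small and then $\varrho$ large in (15) gives $\sigma(x_0)\ne0$.

*Step 3: the general class.* Add two positions $u,u'\in\mathbb C$ with momenta $v,v'\in\mathbb C$. Put
$$\theta=\varrho\arg u,\qquad\theta'=\varrho\arg v',\qquad\mathcal A=\operatorname{diag}(\mathrm i/\varrho,\mathrm i/\varrho,A).$$
Then $L=L_0+L_A(y)$, where $L_0=(v\cdot\mathrm iu+v'\cdot\mathrm iu')/\varrho$ and $L_A$ is a nondegenerate quadratic form.

Let $U(\vartheta,y)$ be a real combination of the real and imaginary parts of the functions $e^{\lambda_i\vartheta}U_i(y)$. Every vertex of $\Gamma$ meets an edge, so $U(\vartheta,0)=0$. Define
$$H=L_0+\delta\,U(\theta'-\theta,\ e^{-\theta A}y-y_0),\qquad\nabla L_A(y_0)=\delta\,\nabla_yU(0,0).$$
Let $x_0$ be the point $u=v'=\varrho$, $v=u'=0$, $y=y_0$. The function $H-L$ depends only on $\theta,\theta',y$. At $x_0$, its $y$-derivative vanishes by the choice of $y_0$, and its $\theta'$-derivative vanishes because $U(\vartheta,0)=0$. Its $\theta$-derivative then vanishes by invariance. So $x_0$ is a relative equilibrium.

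As $\varrho\to\infty$, the functions $\theta$, $\theta'$ and $L_0$ converge near $x_0$, with all derivatives, to $\operatorname{Im}u$, $\operatorname{Im}v'$ and $\operatorname{Im}v-\operatorname{Im}u'$. Each vertex in (7) is differentiated at least twice, so the limit of $L_0$ contributes only through the legs. We obtain (15) again, now with $\omega_i=\partial_{\theta_i}+\partial_{\theta_i'}$ and $\omega_i'=-\partial_{\theta_i'}$.

Only the $y$-part of $e_{ij}$ acts, because the perturbation does not depend on the variables conjugate to $\theta$ and $\theta'$. By (10), the polarization of $\mathcal Q$ at the functions $e^{\lambda_i\vartheta}U_i$ is a nonzero multiple of $\pi_\Gamma(\mathrm iw,-\lambda)$. We conclude as in Step 2. ∎

### 3.4 A modified volume forces conjugate symplecticity

**Proposition 3.8.** *In the general class, if $\operatorname{div}F$ is a total derivative, then $F$ has the form (5).*

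*Proof.* A combination of elementary differentials of order $n$ can be written as
$$Y=\sum_\tau\sum_{i=1}^n\Big(-b_\tau(i)\,[\nabla_{q_i}e^\tau],\ a_\tau(i)\,[\nabla_{p_i}e^\tau]\Big),$$
where $\tau$ runs over the directed trees on $\{1,\dots,n\}$. The coefficients may be taken invariant under relabelling. Differentiation gives
$$\operatorname{div}Y=\sum_\tau\sum_{i,j}\big(a_\tau(i)-b_\tau(j)\big)\,[e_{ij}e^\tau].\tag{16}$$

Call a graph *short* if its cycle is a loop or a pair of parallel edges with the same direction. By Lemma 2.2, each invariant has a well-defined short part. Taking this part commutes with $\mathcal D$, since $\mathcal D$ only attaches a leaf.

Let $\operatorname{div}_0Y$ be the short part of (16). It consists of the terms with $i=j$ or $(i,j)\in\tau$. Each labelled short graph arises from exactly one triple $(\tau,i,j)$.

For a given $\tau$, form the graph $\hat\tau$ with vertices $i^+,i^-$ for $1\le i\le n$, and with an edge $i^+j^-$ whenever $i=j$ or $(i,j)\in\tau$. It is connected and has $2n$ vertices and $2n-1$ edges, so it is a tree. Regard $a_\tau$ and $b_\tau$ as one function on its vertices, with values $a_\tau(i)$ at $i^+$ and $b_\tau(i)$ at $i^-$. The coefficients of $\operatorname{div}_0Y$ are the differences of this function across the edges of $\hat\tau$. This has two consequences.

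1. Every short invariant of weight $n$ is of the form $\operatorname{div}_0Y$, because differences along the edges of a tree can be prescribed freely.
2. If $\operatorname{div}_0Y=0$, then by Lemma 2.2 the function is a constant $c_\tau$ on each $\hat\tau$. In that case $Y=J^{-1}\nabla\sum_\tau c_\tau[e^\tau]$ is Hamiltonian.

Now let $\operatorname{div}F=\mathcal Da$, with $a$ of weight $k$. By the first consequence, the short part of $a$ equals $\operatorname{div}_0Y$ for some $Y$ of order $k$. Since $\operatorname{div}f=0$, we have $\operatorname{div}[f,Y]=\mathcal D\operatorname{div}Y$. Hence $\operatorname{div}_0(F-[f,Y])=0$, and the second consequence gives (5). ∎

*Proof of Theorem 3.1.* Property (U$_k$) follows from Proposition 3.4, since (4) implies (6). If the method is not conjugate symplectic up to order $k+1$, then (5) fails. By Proposition 3.8, $\operatorname{div}F$ is not a total derivative. Propositions 3.7 and 3.6 then give (L$_k$). ∎

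*Proof of Corollary 3.2.* We saw in Section 2.2 that (a) implies (b), and Proposition 3.4 shows that (b) implies (c). If (a) fails, the exact order of conjugate symplecticity is some $k'\le k-1$. By Theorem 3.1, (L$_{k'}$) holds for some Hamiltonian. The bias at $\gamma=h^{k-1}\le h^{k'}$ is then bounded away from zero, so (c) fails. ∎

*Proof of Theorem 3.3.* Property (U$_k$) follows as before, and (ii) follows from Propositions 3.7 and 3.6.

For (i), let $\operatorname{div}F=\mathcal Da$ and $F\cdot\nabla H=\mathcal Db$. The density $\hat\rho=\exp(-\beta H_h-h^k(a-\beta b))$ is preserved by the field (4) up to terms of order $h^{k+1}$. Its pullback by $\chi_h$ gives (6) with $k+1$ in place of $k$, and Proposition 3.4 applies.

For (iii), we count dimensions. Let $\mathcal T_w$ be the space of invariants of weight $w$ whose graphs are trees. Enumeration gives
$$\dim\mathcal T_w=1,2,2,4,5\qquad\text{for }w=3,\dots,7.$$
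The vector-valued trees of weights $2,\dots,6$ number $1,1,2,3,6$. The $q$- and $p$-components of $F$ have weights $k+1$ and $k+2$. This gives the following table.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| possible defects $F$ | 2 | 3 | 5 | 9 |
| Hamiltonian fields $J^{-1}\nabla K$, $K\in\mathcal T_{k+2}$ | 1 | 2 | 2 | 4 |
| independent divergences of fields $Y$ of order $k$ | 0 | 1 | 1 | 3 |
| $\dim\mathcal T_{k+3}/\mathcal D\mathcal T_{k+2}$ | 1 | 0 | 2 | 1 |

The divergences in the third row are $\Delta V$ for $k=2$ and $p\cdot\nabla\Delta V$ for $k=3$. For $k=4$ they are $(p\cdot\nabla)^2\Delta V$, $\nabla V\cdot\nabla\Delta V$ and $\operatorname{tr}((V'')^2)$. Since $\operatorname{div}[f,Y]=\mathcal D\operatorname{div}Y$ and $\mathcal D$ is injective, the corresponding commutators are independent modulo Hamiltonian fields. The space of defects modulo fields of the form (5) therefore has dimension at most $1,0,2,2$ for $k=1,2,3,4$.

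Consider the map $F\mapsto(F\cdot\nabla H,\operatorname{div}F)$, taken modulo total derivatives. It vanishes on fields of the form (5). Its first component is onto $\mathcal T_{k+3}/\mathcal D\mathcal T_{k+2}$, because every tree ends in a factor $p$ or $\nabla V$. For $k\le3$, the map is thus injective on the quotient.

For $k=4$, take the field with zero $q$-component and with $p$-component $V''V'''(p,p)-V'''(p,V''p)$. It satisfies
$$F\cdot\nabla H=0,\qquad\operatorname{div}F=[e_{12}^2\omega_1-e_{11}e_{12}\omega_2].$$
After symmetrization this symbol is not divisible by $\omega_1+\omega_2$, so $\operatorname{div}F$ is not a total derivative. The map has rank two and is again injective. For $k\le4$, case (i) therefore implies (5). ∎

**Remark 3.9.** The two classes behave differently. Let $B(q)$ be the commutator of the matrices $V''$ and $V'''(\nabla V,\cdot,\cdot)$. The mechanical field $F=(B(q)p,0)$ is a possible defect for $k=5$. It conserves both energy and volume without being Hamiltonian. In case (i) with $k\ge5$, we prove only the improved upper bound and do not identify the exact threshold.

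## 4 Examples

### 4.1 An energy-preserving method

The averaged vector field method [18] is
$$x_1=x_0+h\int_0^1f((1-s)x_0+sx_1)\,ds.$$
It is symmetric, has order two and conserves $H$ exactly. For quadratic potentials it is the midpoint rule, so (2) preserves $\mu$ exactly. It is conjugate symplectic up to order four [5, 13].

For mechanical $H$, put $u=q_1-q_0$ and
$$M_0=\int_0^1(1-s)V''(q_0+su)\,ds,\qquad M_1=\int_0^1sV''(q_0+su)\,ds.$$
Differentiating the scheme gives $\det\Phi_h'=\det(I+\frac{h^2}2M_0)/\det(I+\frac{h^2}2M_1)$. Expanding about the midpoint,
$$\operatorname{tr}(M_1-M_0)=\tfrac16\big(\Delta V(q_1)-\Delta V(q_0)\big)-\tfrac1{360}(u\cdot\nabla)^3\Delta V+O(h^5).$$
With $b_h=\frac{h^2}{12}\Delta V-\frac{h^4}{96}\operatorname{tr}((V'')^2)$, it follows that
$$\log\det\Phi_h'=b_h-b_h\circ\Phi_h+\frac{h^5}{720}(p\cdot\nabla)^3\Delta V+O(h^6).$$

If $\operatorname{div}F$ were a total derivative, the same formula would hold with other invariant coefficients in $b_h$ and without the $h^5$ term. By injectivity of $\mathcal D$, the invariant $(p\cdot\nabla)^3\Delta V$ would then be a total derivative. However,
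$$[e_{11}\omega_1^3]=\mathcal D[e_{11}\omega_1^2]+[e_{12}(e_{11}\omega_1+e_{22}\omega_2)],$$
and the last symbol is not divisible by $\omega_1+\omega_2$.

Theorem 3.3(ii) thus applies with $k=4$. The restarted scheme has bias $O(h^2)$ for all admissible potentials when $h^2\le\gamma\le1$. For a suitable potential, it does not converge to $\mu$ when $\gamma\le h^4$.

### 4.2 The time-transformed symplectic Euler method

Method (36) of [1] is the symplectic Euler method with step $\tau=h(1+\frac h2\beta\,p\cdot\nabla V)$. At fixed friction it raises the sampling order from one to two. It is not a P-series method, but the proof of Lemma 3.5 applies to its restarted version.

Take $d=1$ and $V=q^2/2$, and put $s=pq$. A step of length $\tau$ conserves $H-\frac\tau2s$. Hence $E_h=H-\frac h2s-\frac{\beta h^2}8s^2$ satisfies
$$E_h\circ\Phi_h-E_h=-\frac{\beta h^2}8(s\circ\Phi_h-s)^2=-\frac{\beta h^4}8(p^2-q^2)^2+O(h^5).$$
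Choose $g\in C_c^\infty(0,\infty)$ with $\mu(g'(H)(p^2-q^2)^2)\ne0$, and localize $I_h=g(E_h)$ to a fixed annulus. The restarted scheme then has bias at least $c\,h^3/(h^3+\gamma)$.

By Theorem 3.3, the restarted scheme based on the plain symplectic Euler method has bias $O(h)$ for $h^K\le\gamma\le1$, for every fixed $K$. The time transformation is therefore harmful once $\gamma\ll h^2$ in this range, and it destroys convergence at $\gamma=h^3$.

## 5 Conclusion

For regular P-series methods and admissible Hamiltonians, the order $k$ of conjugate symplecticity fixes the critical friction $h^k$ of the restarted Lie–Trotter splitting, up to a logarithmic factor. The conditions of [1] govern the bias at fixed friction. Convergence for all such Hamiltonians at every polynomially small friction requires conjugate symplecticity to all orders.

For mechanical Hamiltonians, the threshold is determined for $k\le4$ and, more generally, in case (ii) of Theorem 3.3. The remaining mechanical case, described in Remark 3.9, is left open. We have also not determined the smallest dimension in which the lower bound occurs.
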